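# Relating Runtime and Drift for the (1+λ) EA on OneMax Through Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the (1+λ) EA on OneMax with mutation probability $c/n$, where $c>0$ and λ are constant. Gießen and Witt proved that its expected runtime lies between the sum of the inverse drifts and $1-O(n^{-1/3}\ln n)$ times this sum.

We give a short, self-contained proof of their theorem. The runtime and the sum of inverse drifts are written as two double sums that differ only in their denominators. Two observations about changing a single bit then suffice to compare them. No drift theorem, case distinction or evaluation of a series is needed.

The proof yields an explicit error bound for every λ and every mutation probability in $(0,1)$. For constant $c$ and λ, it reduces the relative error to $O(1/n)$. This order is exact whenever the initial distance from the optimum is at least 2.

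**Keywords** Runtime Analysis; Drift; Double Counting

## 1 Introduction

Many questions about evolutionary algorithms (EAs) require more than the order of growth of their runtime. The best mutation rate for a given problem size, for instance, depends on lower order terms. For the (1+1) EA with mutation probability $c/n$, where $c$ is constant, the leading term is known on all linear functions [Wit13]. For OneMax and $c=1$, Hwang et al. [HPR⁺18] determined the expected runtime up to a vanishing additive error.

Drift analysis offers a simple candidate for such a precise expression. If $\Delta(k)$ is the expected one-step progress at distance $k$ from the optimum, then the runtime $T$ from distance $m$ should be about $I(m):=\sum_{i=1}^m 1/\Delta(i)$. When $\Delta$ is non-decreasing, the variable drift theorem [MRC09, Joh10] shows that $I(m)$ is an upper bound on its expectation. The main result of Gießen and Witt [GW18, Theorem 3] is that

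$$\bigl(1-O(n^{-1/3}\ln n)\bigr)\, I(X_0)\;\le\; E(T\mid X_0)\;\le\; I(X_0) \tag{1}$$

for the (1+λ) EA on OneMax with constant $c$ and λ, where $X_0$ is the initial distance. They obtain the lower bound from a new drift theorem that tolerates rare large jumps, treating the distances below and above $n^{1/3}$ separately. Doerr, Doerr and Yang [DDY20] gave a less technical drift theorem of this kind for discrete state spaces.

The work closest to ours is by Hwang and Witt [HW19]. For $\lambda=c=1$ and $X_0=\lfloor n/2\rfloor$, they showed that $I(X_0)$ exceeds the expected runtime by $\Theta(\ln n)$, and they remarked that other constants $c$ can be treated as well. They apply additive drift analysis to the potential $I$ and control the error through the increments $\Delta(k+1)-\Delta(k)$. These increments are bounded by means of generating functions. The error is then summed over all jump lengths, using binomial tail bounds and an integral representation.

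Our aim is a proof of (1) with as little calculation as possible. We take from [HW19] the idea of bounding the increments of $\Delta$, but avoid both of their computations. The increments are read off from a coupling, which works for all λ at once. A different coupling, based on a many-to-one map between mutations, is used in [GW18, Lemma 4] to show monotonicity. The sum over the jump lengths is never evaluated. By undoing one bit flip, we bound each error term by a small multiple of a term of the runtime itself.

Two further ingredients have precedents. Doerr and Kötzing [DK21] split the runtime into the times spent on the fitness levels. In the proof of their Lemma 12, they also estimate ratios of consecutive tail probabilities for $\lambda=c=1$, using binomial formulas. Spreading the cost of a step evenly over the progress it makes is a classical device, familiar from the analysis of greedy set covering [Chv79].

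Section 2 defines the algorithm and derives the two double sums. Section 3 proves (1) in a stronger form. Section 4, which is not needed for that proof, shows that our error term has the right order for constant $c$ and λ.

## 2 Preliminaries

### 2.1 Algorithm

As in [GW18], the task is to minimize $\mathrm{OneMax}(x)=|x|$, the number of one-bits of $x\in\{0,1\}^n$. Algorithm 1 shows the (1+λ) EA. Unless stated otherwise, the integers $n,\lambda\ge1$ and the mutation probability $p\in(0,1)$ are arbitrary. Asymptotic statements refer to $p=c/n$ and $n\to\infty$, with implicit constants depending only on $c$ and λ.

> **Algorithm 1** (1+λ) EA
>
> Draw $x\in\{0,1\}^n$ uniformly at random.
>
> In each generation:
> 1. Produce λ independent offspring, each by flipping every bit of $x$ independently with probability $p$.
> 2. Pick an offspring $y$ with the fewest one-bits, resolving ties at random.
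> 3. If $|y|\le|x|$, replace $x$ by $y$.

Let $X_t$ be the value of $|x|$ after $t$ generations. The runtime is $T:=\min\{t\ge0\mid X_t=0\}$. Since all bit positions are treated alike, $(X_t)_{t\ge0}$ is a Markov chain, and by selection it is non-increasing. We write

$$\Delta(k):=E(X_t-X_{t+1}\mid X_t=k)\qquad\text{and}\qquad I(m):=\sum_{i=1}^m\frac1{\Delta(i)}.$$

### 2.2 Drift and Level Crossings

We say that step $t$ *crosses level* $i$ if $X_t\ge i>X_{t+1}$. For $1\le i\le k\le n$, let

$$P(k,i):=\Pr(X_{t+1}<i\mid X_t=k)$$

be the probability of doing so from state $k$. The progress of a step equals the number of levels it crosses, so

$$\sum_{i=1}^kP(k,i)=\Delta(k). \tag{2}$$

Progress is certain if the first offspring flips a single one-bit and nothing else. Hence, for $k\ge1$,

$$\Delta(k)\;\ge\;P(k,k)\;\ge\;kp(1-p)^{n-1}\;>\;0. \tag{3}$$

Now fix $X_0=m$, and for $k\ge1$ let $w(k):=\sum_{t\ge0}\Pr(X_t=k)$ be the expected time spent in state $k$. By (3), this state is left with a fixed positive probability in each step, and it is never entered again. Thus all $w(k)$ are finite, and so is $E(T)=\sum_{k=1}^m w(k)$.

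**Lemma 1** *For $X_0=m$, we have*

$$E(T)=\sum_{1\le i\le k\le m}\frac{w(k)P(k,i)}{\Delta(k)}\qquad\text{and}\qquad I(m)=\sum_{1\le i\le k\le m}\frac{w(k)P(k,i)}{\Delta(i)}.$$

*Proof.* By (2), the first sum equals $\sum_{k=1}^m w(k)=E(T)$. Almost surely, each level $i\in\{1,\dots,m\}$ is crossed exactly once. The expected number of steps that cross it from state $k$ is $w(k)P(k,i)$. Therefore

$$\sum_{k=i}^m w(k)P(k,i)=1. \tag{4}$$

Dividing by $\Delta(i)$ and summing over $i$ gives the second identity. □

## 3 Comparing the Runtime with the Sum of Inverse Drifts

Lemma 1 shows where the two quantities differ. A crossing of level $i$ from state $k$ costs $1/\Delta(k)$ in the runtime, but $1/\Delta(i)$ in the sum of inverse drifts. We will see that the denominators differ by at most a multiple of $k-i$. On the other hand, comparing $P(k,i)$ with the neighboring probability $P(k,i+1)$ gains a factor $1/(k-i)$. These two effects cancel, which leads to the following theorem.

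**Theorem 2** *Consider the (1+λ) EA on OneMax with any $n,\lambda\ge1$ and mutation probability $p\in(0,1)$. Let $\varepsilon:=2\lambda^2p\,(1-p)^{-n}$. Then*

$$\frac{I(X_0)}{1+\varepsilon}\;\le\;E(T\mid X_0)\;\le\;I(X_0).$$

*In particular, if $p=c/n$ and both $c>0$ and λ are constant, then uniformly in $X_0$,*

$$\bigl(1-O(1/n)\bigr)\,I(X_0)\;\le\;E(T\mid X_0)\;\le\;I(X_0),$$

*which implies (1).*

We use one lemma for each of the two effects. The first changes one bit of the parent.

**Lemma 3** *For $1\le k\le n$, we have $0\le\Delta(k)-\Delta(k-1)\le2\lambda p$.*

*Proof.* Let $M_1,\dots,M_\lambda$ be the random sets of positions flipped in the λ offspring, and write $[k]=\{1,\dots,k\}$. Applied to the parent $1^k0^{n-k}$, these sets give the progress

$$D_k:=\max\Bigl\{0,\ \max_{1\le j\le\lambda}\bigl(|M_j\cap[k]|-|M_j\setminus[k]|\bigr)\Bigr\},$$

so $\Delta(k)=E(D_k)$. When we pass from $k-1$ to $k$ and keep the sets fixed, the $j$-th difference grows by 2 if $k\in M_j$ and is unchanged otherwise. Thus $0\le D_k-D_{k-1}\le2$, and $D_k=D_{k-1}$ unless some $M_j$ contains $k$. That event has probability at most $\lambda p$. Taking expectations proves the claim. □

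The second lemma changes one bit of an offspring.

**Lemma 4** *For $1\le i<k\le n$, we have*

$$(k-i)\,P(k,i)\;\le\;\frac{\lambda ip}{1-p}\,P(k,i+1).$$

*Proof.* Fix a parent $x$ with $|x|=k$, and let $q$ be the distribution of a single offspring. Let $A:=\{y : |y|<i\}$ and $B:=\{z : |z|\le i\}$.

Consider all pairs $(y,z)$ such that $y\in A$ and $z$ arises from $y$ by restoring a single one-bit of $x$ that is 0 in $y$. For each such pair, $z\in B$ and $q(y)=\frac p{1-p}\,q(z)$. Every $y\in A$ occurs in at least $k-|y|>k-i$ pairs, and every $z\in B$ occurs in at most $|z|\le i$ pairs. Summing over the pairs gives

$$(k-i)\,q(A)\;\le\;\sum_{(y,z)}q(y)\;=\;\frac p{1-p}\sum_{(y,z)}q(z)\;\le\;\frac{ip}{1-p}\,q(B).$$

Finally, $P(k,i)\le\lambda\,q(A)$ by a union bound, and $q(B)\le P(k,i+1)$ by considering only the first offspring. □

*Proof of Theorem 2.* Fix $X_0=m$. We subtract the two identities of Lemma 1. The terms with $i=k$ cancel, leaving

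$$I(m)-E(T)=\sum_{1\le i<k\le m}\frac{w(k)}{\Delta(k)}\cdot\frac{\bigl(\Delta(k)-\Delta(i)\bigr)P(k,i)}{\Delta(i)}. \tag{5}$$

All terms are non-negative by Lemma 3, which proves the upper bound.

For the lower bound, we apply Lemma 3 and (3) to the second fraction, and then Lemma 4:

$$\frac{\bigl(\Delta(k)-\Delta(i)\bigr)P(k,i)}{\Delta(i)}\;\le\;\frac{2\lambda p\,(k-i)\,P(k,i)}{ip\,(1-p)^{n-1}}\;\le\;\varepsilon\,P(k,i+1).$$

Inserting this into (5) yields

$$I(m)-E(T)\;\le\;\varepsilon\sum_{1\le i<k\le m}\frac{w(k)P(k,i+1)}{\Delta(k)}\;\le\;\varepsilon\,E(T),$$

because the sum is part of the sum for $E(T)$ in Lemma 1. Hence $I(m)\le(1+\varepsilon)E(T)$.

If $p=c/n$ with constant $c$ and λ, then $(1-p)^{-n}\to e^c$, so $\varepsilon=O(1/n)$. □

For $\lambda=c=1$ and $n\ge2$, we get $\varepsilon\le 2e/(n-1)$ for every initial state. The corresponding bound in [HW19, Lemma 11] is $2e^{5/2}/(n-1)$, for states up to $n/2$.

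## 4 Determining the Order of the Error

By (5), the sum of inverse drifts is exact for $X_0\le1$. For all other initial states, the same identity shows that the relative error $O(1/n)$ cannot be improved. This extends the logarithmic gap found in [HW19] to all constant $c$ and λ.

**Corollary 5** *Consider the (1+λ) EA on OneMax with $p=c/n$, where $c>0$ and λ are constant. For sufficiently large $n$ and uniformly in $2\le m\le n$,*

$$I(m)=\Theta(n\ln m)\qquad\text{and}\qquad I(m)-E(T\mid X_0=m)=\Theta(\ln m).$$

*Proof.* From (3), Lemma 3 and $\Delta(0)=0$, we obtain $\Delta(k)=\Theta(k/n)$. This gives the first claim, and Theorem 2 then gives $I(m)-E(T)\le\varepsilon I(m)=O(\ln m)$.

For the lower bound, we keep only the terms with $i=k-1$ in (5). In the proof of Lemma 3, we have $D_k-D_{k-1}=1$ if $M_1=\{k\}$ and all other $M_j$ are empty. Hence

$$\Delta(k)-\Delta(k-1)\ge p(1-p)^{\lambda n-1}=\Omega(1/n).$$

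Moreover, $P(k,k-1)\ge\binom k2p^2(1-p)^{n-2}=\Omega\bigl(\Delta(k)\Delta(k-1)\bigr)$ for $k\ge2$. Consequently,

$$I(m)-E(T)\;\ge\;\Omega(1/n)\sum_{k=2}^m w(k).$$

By (4) and (2), $w(1)\le1/P(1,1)=1/\Delta(1)$. Therefore

$$\sum_{k=2}^m w(k)\;\ge\;E(T)-\frac1{\Delta(1)}\;\ge\;\sum_{k=2}^m\frac1{\Delta(k)}-O(\ln m)\;=\;\Omega(n\ln m),$$

and the claim follows. □

## Conclusions

We have proved the theorem of Gießen and Witt by counting level crossings in two ways. Beyond the standard estimate (3), the proof only examines what happens when one bit of the parent or one bit of an offspring is changed. For constant $c$ and λ, the sum of inverse drifts overestimates the expected runtime by a factor of $1+\Theta(1/n)$ from every initial distance of at least 2.

The explicit bound also applies to growing parameters. For example, the relative error vanishes if $c$ is constant and $\lambda=o(\sqrt n)$. We make no claim that the dependence of $\varepsilon$ on $c$ and λ is optimal.

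## References

[Chv79] Vašek Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

[DDY20] Benjamin Doerr, Carola Doerr, and Jing Yang. Optimal parameter choices via precise black-box analysis. *Theoretical Computer Science*, 801:1–34, 2020.

[DK21] Benjamin Doerr and Timo Kötzing. Lower bounds from fitness levels made easy. In *Proc. of GECCO '21*. ACM Press, 2021. Numbering refers to the extended version, arXiv:2104.03372.

[GW18] Christian Gießen and Carsten Witt. Optimal mutation rates for the (1+λ) EA on OneMax through asymptotically tight drift analysis. *Algorithmica*, 2018. doi:10.1007/s00453-017-0360-y.

[HPR⁺18] Hsien-Kuei Hwang, Alois Panholzer, Nicolas Rolin, Tsung-Hsi Tsai, and Wei-Mei Chen. Probabilistic analysis of the (1+1)-evolutionary algorithm. *Evolutionary Computation*, 26(2):299–345, 2018.

[HW19] Hsien-Kuei Hwang and Carsten Witt. Sharp bounds on the runtime of the (1+1) EA via drift analysis and analytic combinatorial tools. In *Proc. of FOGA '19*. ACM Press, 2019. Numbering refers to arXiv:1906.09047.

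[Joh10] Daniel Johannsen. *Random combinatorial structures and randomized search heuristics*. PhD thesis, Universität des Saarlandes, 2010.

[MRC09] Boris Mitavskiy, Jonathan E. Rowe, and Chris Cannings. Theoretical analysis of local search strategies to optimize network communication subject to preserving the total number of links. *International Journal of Intelligent Computing and Cybernetics*, 2(2):243–284, 2009.

[Wit13] Carsten Witt. Tight bounds on the optimization time of a randomized search heuristic on linear functions. *Combinatorics, Probability & Computing*, 22(2):294–318, 2013.
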